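\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.96truecm]{geometry}

\def\R{\mathbb{R}}
\def\V{\mathcal{V}}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bib}[4]{\bibitem{#1}{\sc#2: }{\it#3. }{#4.}}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\theoremstyle{remark}
\newtheorem{rema}[theo]{Remark}

\title[Optimal potentials without relaxation]{Optimal potentials for sign-changing data:\\ a proof without relaxation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give a short proof of a theorem of Buttazzo, Maestre and Velichkov on the optimal control of the equation $-\Delta u+Vu=f$ through its potential $V$. The theorem says that a cost $\int_D gu\,dx$ with $g\ge0$ attains its minimum under an integral constraint on $V$, whatever the sign of $f$. The original proof goes through a relaxed problem on capacitary measures and an optimality condition for that problem. Here the optimal potential is obtained from an obstacle problem, and its optimality is checked with one truncated test function. Only basic facts about $H^1_0$ and weak convergence are needed.
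\end{abstract}

\medskip\textbf{Keywords:} optimal potentials, Schr\"odinger operators, sign-changing data, obstacle problem

\medskip\textbf{2020 Mathematics Subject Classification:} 49J45, 49J20, 35J10, 49J40

\section{Introduction and statement of the problem}\label{sintro}

This note is about the existence of solutions to the control problem
\be\label{minpb}
\min\bigg\{\int_D gu\,dx\ :\ -\Delta u+Vu=f,\ u\in H^1_0(D),\ V\in\V\bigg\},
\ee
where $D\subset\R^d$ is a bounded open set and $f,g\in L^2(D)$. The controls range over
$$\V=\bigg\{V:D\to[0,+\infty]\hbox{ measurable}\ :\ \int_D\Psi(V)\,dx\le1\bigg\},$$
for a decreasing function $\Psi$ such as $\Psi(s)=e^{-\alpha s}$ or $\Psi(s)=s^{-\alpha}$, with $\alpha>0$.

Buttazzo, Gerolin, Ruffini and Velichkov \cite[Theorem 4.1]{bgrv} proved existence for costs that increase with $V$, which covers \eqref{minpb} when $f$ and $g$ have constant and opposite signs. Buttazzo, Maestre and Velichkov \cite{bmv} then showed that $g\ge0$ is enough, with $f$ arbitrary; this is Theorem \ref{main} below. Later work treats unbounded domains \cite{bcm21} and the regularity of optimal potentials \cite{bcm23}; see also the survey \cite{bcm26}.

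The argument in \cite{bmv} enlarges $\V$ to a class of capacitary measures and uses the compactness of these measures for the $\gamma$-convergence (see \cite{dmmo,bubu}) to find a relaxed minimizer $\mu$. A first variation at $\mu$ gives a sign condition on the state and the adjoint state. A $\Gamma$-convergence argument produces an admissible potential below $\mu$, and a resolvent identity with measure data shows that this potential does at least as well as $\mu$. We know of no earlier proof that avoids the relaxed problem.

The proof given here uses no capacities, capacitary measures, $\gamma$-convergence or adjoint state. Its point is that the equation satisfied by the limit $u$ of the states of a minimizing sequence need not be identified: since $g\ge0$, it is enough to find an admissible state $z\le u$. We take for $z$ the solution of an obstacle problem with the constraint $z\le0$. The sign of $z$ makes $\min\{u_n-z,0\}$ a legitimate test function for the equation of each state $u_n$ of the sequence, and this single test yields $z\le u$.

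Several ingredients have precedents. The change of variable in Lemma \ref{l1} comes from \cite{bgrv} and is also used in \cite{bmv}. The inequality in that lemma is a case of the classical strong-weak semicontinuity theorem \cite{ioffe}, and we include its short proof. The idea closest to ours is due to Buttazzo and Velichkov \cite[Section 5]{buve}. They show that the solution of an obstacle problem is the envelope of the states of all subdomains of $D$, and so solve the shape analogue of \eqref{minpb} when there is no volume constraint; for the constrained problem they use relaxation. Bounding a weak limit of states by a true state is familiar from monotone shape optimization \cite{bdm,bubu}, and comparison by truncation is standard for variational inequalities \cite{kist}. What we add is the direct comparison of an obstacle solution with the states of a \emph{sequence} of potentials, which makes relaxation unnecessary.

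Section \ref{sexist} contains the assumptions, the theorem and its complete proof. In Section \ref{snonlin} we note that the same proof applies to nonlinear costs that are monotone in the state.

\section{Existence of optimal potentials}\label{sexist}

Our assumptions are those of \cite{bmv}. The class $\V$ is nonempty, and $\Psi:[0,+\infty]\to[0,+\infty]$ is such that:
\begin{itemize}
\item[i)] $\Psi$ is strictly decreasing;
\item[ii)] for some $p>1$, the function $\Phi(s)=\Psi^{-1}(s^p)$ is convex.
\end{itemize}
As in \cite{bmv}, condition ii) presupposes that the domain of $\Phi$ is an interval, namely $I=[\Psi(+\infty)^{1/p},\Psi(0)^{1/p}]$. Then $\Phi:I\to[0,+\infty]$ is a monotone bijection between intervals, hence continuous.

We use the convention $0\cdot\infty=0$. For a measurable $V:D\to[0,+\infty]$ we set
$$H_V=\bigg\{u\in H^1_0(D):\int_D Vu^2\,dx<+\infty\bigg\},\qquad a_V(u,\phi)=\int_D\big(\nabla u\cdot\nabla\phi+Vu\phi\big)\,dx.$$
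The elements of $H_V$ vanish a.e.\ on $\{V=+\infty\}$. By the Poincar\'e inequality and Fatou's lemma, $H_V$ is a Hilbert space with scalar product $a_V$, and by Rellich's theorem it embeds compactly in $L^2(D)$. The state in \eqref{minpb}, denoted by $R_V(f)$, is the unique $u\in H_V$ such that
\be\label{state}
a_V(u,\phi)=\int_D f\phi\,dx\qquad\hbox{for every }\phi\in H_V.
\ee
We recall that if $w\in H^1_0(D)$, then $\min\{w,0\}\in H^1_0(D)$, with gradient $\mathbf 1_{\{w<0\}}\nabla w$, and $|w|\in H^1_0(D)$, with $\big|\nabla|w|\big|=|\nabla w|$ a.e.

\begin{lemm}\label{l1}
Every sequence in $\V$ has a subsequence $(V_n)$ for which there is $V\in\V$ with the following property: if $\rho_n,\rho:D\to[0,+\infty)$ are measurable and $\rho_n\to\rho$ a.e., then
\be\label{lsc}
\int_D V\rho\,dx\le\liminf_{n\to\infty}\int_D V_n\rho_n\,dx.
\ee
\end{lemm}

\begin{proof}
The functions $v_n=\Psi(V_n)^{1/p}$ belong to the bounded, closed and convex set
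$$K=\big\{w\in L^p(D)\ :\ \|w\|_{L^p}\le1,\ w\in I\hbox{ a.e.}\big\},$$
so a subsequence converges weakly in $L^p(D)$ to some $v\in K$. Put $V=\Phi(v)$. Then $\Psi(V)=v^p$, and so $V\in\V$.

Let $\sigma_k=\inf_{n\ge k}\rho_n$. The functional $w\mapsto\int_D\Phi(w)\sigma_k\,dx$ is convex on $K$, and strongly lower semicontinuous by Fatou's lemma. It is therefore weakly lower semicontinuous, which gives
$$\int_D V\sigma_k\,dx\le\liminf_{n\to\infty}\int_D V_n\sigma_k\,dx\le\liminf_{n\to\infty}\int_D V_n\rho_n\,dx.$$
Since $\sigma_k$ increases to $\rho$ a.e., \eqref{lsc} follows by monotone convergence.
\end{proof}

The second lemma solves an obstacle problem and shows that the solution is the state of a larger potential.

\begin{lemm}\label{l2}
Let $V\in\V$ and $f\in L^2(D)$. There is $z\in H_V$ such that $z\le0$ and
\be\label{vi}
a_V(z,\phi)\ge\int_D f\phi\,dx\qquad\hbox{for every $\phi\in H_V$ with $\phi\le0$ a.e.\ on }\{z=0\}.
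\ee
Moreover, the potential $W$ equal to $V$ on $\{z<0\}$ and to $+\infty$ on $\{z=0\}$ belongs to $\V$, and $z=R_W(f)$.
\end{lemm}

\begin{proof}
The functional
$$J(w)=\frac12a_V(w,w)+\int_D f|w|\,dx$$
is coercive on $H_V$. It is weakly lower semicontinuous, because $H_V$ embeds compactly in $L^2(D)$. Hence it has a minimizer $z$, and since $J(-|z|)=J(z)$ we may take $z\le0$. If $\phi$ is as in \eqref{vi}, the quotient $(|z+t\phi|-|z|)/t$ is dominated by $|\phi|$ and tends to $-\phi$ a.e.\ as $t\to0^+$. Therefore
$$0\le\lim_{t\to0^+}\frac{J(z+t\phi)-J(z)}{t}=a_V(z,\phi)-\int_D f\phi\,dx,$$
which is \eqref{vi}.

We have $W\in\V$ because $W\ge V$ and $\Psi$ is decreasing, and $z\in H_W$ because $Wz=Vz$. Any $\phi\in H_W$ belongs to $H_V$ and vanishes a.e.\ on $\{z=0\}$, so \eqref{vi} applies to both $\phi$ and $-\phi$. Thus $a_W(z,\phi)=a_V(z,\phi)=\int_D f\phi\,dx$, that is, $z=R_W(f)$.
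\end{proof}

We can now prove the theorem of \cite{bmv}.

\begin{theo}\label{main}
Let $D\subset\R^d$ be open and bounded, let $\Psi$ satisfy i) and ii), and let $\V$ be nonempty. If $f,g\in L^2(D)$ and $g\ge0$, the minimum in \eqref{minpb} is attained.
\end{theo}

\begin{proof}
Let $(V_n)$ be a minimizing sequence and let $u_n=R_{V_n}(f)$. Testing \eqref{state} with $u_n$ shows that $(u_n)$ is bounded in $H^1_0(D)$. Along a subsequence, $u_n\to u$ weakly in $H^1_0(D)$, strongly in $L^2(D)$ and a.e.; in particular $\int_D gu\,dx$ is the infimum in \eqref{minpb}. Pass to a further subsequence and take $V$ as in Lemma \ref{l1}, and then $z$ and $W$ as in Lemma \ref{l2}. It is enough to prove that
\be\label{comp}
z\le u\qquad\hbox{a.e.\ in }D,
\ee
since then $\int_D gR_W(f)\,dx=\int_D gz\,dx\le\int_D gu\,dx$, and $W\in\V$ is optimal.

Set
$$\phi_n=\min\{u_n-z,0\},\qquad\phi=\min\{u-z,0\}.$$
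The sequence $(\phi_n)$ is bounded in $H^1_0(D)$ and tends to $\phi$ a.e.\ and in $L^2(D)$, hence also weakly in $H^1_0(D)$. On the set $\{\phi_n\ne0\}$ we have $u_n=z+\phi_n\le\phi_n<0$, because $z\le0$. Consequently $u_n\phi_n\ge0$ and $|\phi_n|\le|u_n|$ a.e.\ in $D$. In particular $\phi_n\in H_{V_n}$, so we may test the equation of $u_n$ with $\phi_n$. As $\nabla u_n\cdot\nabla\phi_n=(\nabla\phi_n+\nabla z)\cdot\nabla\phi_n$ a.e., this gives
$$\int_D|\nabla\phi_n|^2\,dx+\int_D\nabla z\cdot\nabla\phi_n\,dx+\int_D V_nu_n\phi_n\,dx=\int_D f\phi_n\,dx.$$
Let $n\to\infty$. The first integral is weakly lower semicontinuous, and the second and the fourth converge. To the third we apply \eqref{lsc} with $\rho_n=u_n\phi_n$, whose limit is $u\phi=\phi^2+z\phi$. We obtain
$$\int_D|\nabla\phi|^2\,dx+\int_D\nabla z\cdot\nabla\phi\,dx+\int_D V(\phi^2+z\phi)\,dx\le\int_D f\phi\,dx.$$
Since $z\phi\ge0$, this shows that $\int_D V\phi^2\,dx$ is finite, that is, $\phi\in H_V$. Since $\phi\le0$, we may then use \eqref{vi} and find
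$$a_V(\phi,\phi)+a_V(z,\phi)\le\int_D f\phi\,dx\le a_V(z,\phi).$$
Hence $\phi=0$, which is \eqref{comp}.
\end{proof}

\begin{rema}\label{signs}
The other cases stated in \cite{bmv} follow at once. The cost equals $a_V\big(R_V(f),R_V(g)\big)$, so it does not change when the pair $(f,g)$ is replaced by $(-f,-g)$ or by $(g,f)$. Thus \eqref{minpb} has a solution as soon as one of the two data has constant sign. The case in which both change sign is covered neither by the theorem of \cite{bmv} nor by this note.
\end{rema}

\section{Nonlinear cost functionals}\label{snonlin}

The proof of \eqref{comp} does not involve $g$, nor the fact that $(V_n)$ is minimizing. It shows that, for any sequence in $\V$, a subsequence of the states converges in $L^2(D)$ to a function lying above an admissible state. Hence the cost need not be linear.

\begin{theo}\label{nonlin}
Let $D$, $\Psi$, $\V$ and $f$ be as in Theorem \ref{main}. Let $F:L^2(D)\to(-\infty,+\infty]$ be strongly lower semicontinuous and such that $F(w_1)\le F(w_2)$ whenever $w_1\le w_2$ a.e. Then $V\mapsto F\big(R_V(f)\big)$ attains its minimum on $\V$.
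\end{theo}

\begin{proof}
Starting from a minimizing sequence, construct $u$, $z$ and $W$ as in the proof of Theorem \ref{main}. By \eqref{comp},
\[F\big(R_W(f)\big)=F(z)\le F(u)\le\liminf_{n\to\infty}F(u_n).\qedhere\]
\end{proof}

We record this statement only as a by-product and claim no priority for it; in particular, we have not been able to compare it with the results of \cite{bcm21}. For costs that are not monotone in the state, minimizers may exist only in a relaxed sense (see \cite{bubu} and the discussion in \cite{bmv}).

\end{document}
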